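\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\VO}{V_{ORF}}
\newcommand{\VI}{V_{IID}}
\newcommand{\VR}{V_{RFF}}

\title{Orthogonal Random Features: Optimal Ranges and a Variance Inequality for All Radial Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal random features approximate a radial kernel on $\R^d$ by sampling mutually orthogonal frequencies. For the Bessel kernel, Demni and Kadri proved that their variance is below that of random Fourier features at distances up to about $d/4$. We extend this range to $d/2$ and show that the constant $1/2$ is optimal. We then treat all radial kernels at all distances, with no moment assumption: orthogonality never increases the variance by more than an exponentially small fraction, and we determine the worst case up to absolute constants. For the Gaussian kernel, we show that orthogonality first ceases to help at a distance asymptotic to $0.808\ldots\sqrt d$.
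\end{abstract}

\section{Introduction}

Random features, due to \citet{rahimi}, replace a kernel by an inner product of finite-dimensional random vectors, which makes kernel methods usable on large data sets. Let $k(x,y)=\varphi(\|x-y\|)$ be a continuous positive definite kernel on $\R^d$ with $\varphi(0)=1$. We call it a \emph{radial kernel}. It is the Fourier transform of a rotation-invariant probability measure, and if each of $w_1,\dots,w_p$ is distributed according to that measure, then
\begin{equation}\label{eq:est}
\tilde k(x,y)=\frac1p\sum_{i=1}^p\cos\big(w_i^\top(x-y)\big)
\end{equation}
is an unbiased estimator of $k(x,y)$. Random Fourier features (RFF) take independent frequencies $w_i$. The orthogonal random features (ORF) of \citet{yu} take orthogonal ones, with the aim of lowering the variance.

The first guarantees were asymptotic. \citet{yu} handled the Gaussian kernel at a fixed distance as $d\to\infty$. \citet{choromanski} handled other radial kernels, at small distances or in large dimension, under conditions on the tails of the spectral measure. \citet{lin} obtained a non-asymptotic comparison for integrands that are monotone in $|w^\top(x-y)|$, which covers the cosine when $\|w\|\|x-y\|\le\pi$. For frequencies of unit length, \citet{demni} identified the limiting kernel as a Bessel kernel and computed the variance. They proved that it is at most the variance of Gaussian RFF when
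\begin{equation}\label{eq:DK}
\|x-y\|\le\max\Big((d/2)^{3/4},\ \tfrac12\sqrt{d^2/4-1}\Big)\sim d/4 .
\end{equation}
For arbitrary integrands, \citet{petrovic} expanded the variance of orthogonal sampling in spherical harmonics. Such an expansion bounds the correlation of two orthogonal samples by $3/(d^2-1)$, a value attained by harmonics of degree four. Related work optimizes the coupling of the frequencies \citep{simplex,reid} or proves concentration for fast structured frequencies \citep{mahabadi}.

Here we determine how far the advantage of orthogonality extends, and how much can be lost once it ends. Our results are as follows.
\begin{itemize}
\item We enlarge the range \eqref{eq:DK} to $\|x-y\|\le d/2$ in every dimension, and prove that $1/2$ cannot be replaced by a larger constant.
\item For every radial kernel and every pair of points, we bound the correlation of two orthogonal features by an explicit quantity that is exponentially small in $d$. We also bound the variance reduction from below in terms of two values of the kernel.
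\item We find the largest possible correlation up to absolute constants.
\item We find the sharp asymptotic range for the Gaussian kernel, and the maximal initial interval on which ORF is the best rotation-invariant coupling for the Bessel kernel.
\end{itemize}

Section~\ref{sec:not} fixes the setting and Section~\ref{sec:main} states and discusses the results. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:con} concludes. Complete proofs are in the appendices.

\section{Notation and preliminaries}\label{sec:not}

Throughout, $2\le p\le d$ and
\[
z=\|x-y\|,\qquad n=d/2,\qquad \nu=n-1,\qquad \gamma=1-\log2 .
\]
The normalized Bessel function is $j_\nu(z)=\Gamma(\nu+1)(2/z)^\nu J_\nu(z)$, and $a_{d,1}<a_{d,2}<\cdots$ are its positive zeros. We mostly work with
\[
F(s)=j_\nu(\sqrt s)=\sum_{l\ge0}\frac{(-s/4)^l}{l!\,(n)_l},\qquad H(s,t)=F(s+t)-F(s)F(t),
\]
where $(n)_l$ is the rising factorial. The zeros of the Airy function $\mathrm{Ai}$ are $-\omega_1=-2.3381\ldots$, $-\omega_2=-4.0879\ldots$, and so on. We write $f\asymp g$ if $f/g$ lies between two positive absolute constants for all large $d$.

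If $\theta$ is uniform on $S^{d-1}$, then $\E\cos(\theta^\top(x-y))=j_\nu(z)$. The radial kernels are exactly those given by $\varphi(z)=\E j_\nu(Rz)$ for a random variable $R\ge0$ \citep{schoenberg}. The \emph{Bessel kernel} corresponds to $R=1$, and the Gaussian kernel $e^{-z^2/2}$ to $R^2\sim\chi^2_d$.

In \eqref{eq:est} we take $w_i=R_i\theta_i$, where the $R_i$ are independent copies of $R$, independent of the unit vectors $\theta_i$. The variance of \eqref{eq:est} is denoted by $\VO$ when the $\theta_i$ are $p$ columns of a Haar orthogonal $d\times d$ matrix, and by $\VI$ when they are independent and uniform. We reserve
\[
\VR=\frac1{2p}\big(1-e^{-z^2}\big)^2
\]
for the value of $\VI$ for the Gaussian kernel \citep[Lemma 1]{yu}.\footnote{Theorem 1 of \citet{demni} prints $e^{-z^2/2}$ here. Their proof of the comparison on \eqref{eq:DK} uses the expression above.} The following identities are known; see \citet{choromanski} and, for $R=1$, \citet{demni}.

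\begin{theorem}[Variance formulas]\label{th:formula}
Let $S_i=z^2R_i^2$, and put
\[
v=\frac{1+\varphi(2z)}2-\varphi(z)^2,\qquad C=\E H(S_1,S_2).
\]
Then $v$ is the variance of one cosine in \eqref{eq:est}, and $C$ is the covariance of two of them under ORF. Hence $\VI=v/p$ and $\VO=(v+(p-1)C)/p$.
\end{theorem}

\begin{proof}
If the joint law of $(w_i,w_l)$ is rotation invariant, so are the laws of $w_i\pm w_l$. Therefore
\begin{equation}\label{eq:pair}
\E\big[\cos(w_i^\top(x-y))\cos(w_l^\top(x-y))\big]
=\tfrac12\E\big[F(z^2\|w_i+w_l\|^2)+F(z^2\|w_i-w_l\|^2)\big].
\end{equation}
Apply this with $i=l$, and then with $w_i\perp w_l$.
\end{proof}

\section{Main results}\label{sec:main}

We begin in the setting of \citet{demni}.

\begin{theorem}[Optimal range for the Bessel kernel]\label{th:bessel}
Let $R=1$.
\begin{enumerate}
\item[(i)] For all $2\le p\le d$ and $0<z\le d/2$,
\[
\VO<\VI<\VR .
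\]
For all sufficiently large $d$, this holds for $0<z\le a_{d,1}-1$.
\item[(ii)] Let $c>1/2$. For all sufficiently large $d$ there is $z<cd$ such that $\VO>\max(\VI,\VR)$ for every $2\le p\le d$. For infinitely many $d$ one can take $z=a_{d,1}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
The infinite product argument of \citet{demni} controls $F(s+t)$ until the first zero of $F$. Beyond the second zero, we compare the envelope of the oscillations of $F$ with a lower bound for $F(s)F(t)$ obtained from a Riccati equation. The comparison succeeds because $\sqrt2/e<(2/e)^2$. See Appendices~\ref{app:aux} and~\ref{app:bessel}.
\end{proof}

The interval $[0,d/2]$ contains \eqref{eq:DK} and is asymptotically twice as long. The endpoint $a_{d,1}-1$ exceeds $d/2$ by a quantity of order $d^{1/3}$, and by (ii) it is within $1$ of the best possible for infinitely many $d$. The middle term $\VI$ gives a comparison between two estimators of the same kernel. The proof also yields $j_\nu(z)\ge e^{-2\gamma z^2/d}$ on $[0,d/2]$, which improves there on the lower bound $e^{-z^2/2}$ for the mean in \citet{demni}.

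By (ii), the inequality $\VO\le\VI$ cannot hold for all kernels and distances. Our next theorem shows that it always holds up to an exponentially small error.

\begin{theorem}[All radial kernels and all distances]\label{th:all}
Let
\[
\eta_d=60\,(d+4)\,d^{1/3}\,(2/e)^d .
\]
For all $2\le p\le d$, every radial kernel on $\R^d$ and all $x,y\in\R^d$,
\begin{equation}\label{eq:mult}
\VO\le\big(1+(p-1)\eta_d\big)\VI
\end{equation}
and
\begin{equation}\label{eq:gain}
\VI-\VO\ge\frac{p-1}p\left\{\frac{\big(\varphi(z)-\varphi(\sqrt2z)\big)^2}{7(d+4)}-\eta_d\,\mathbb P(zR>d/2)^2\right\}.
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
We bound $H$ pointwise by a kernel of rank two that separates the frequencies with $zR\le d/2$ from the others. The low frequencies contribute a negative square. It absorbs the cross term and leaves an error of order $d\,j_\nu(d/2)^2$. See Appendix~\ref{app:all}.
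\end{proof}

Inequality \eqref{eq:mult} replaces the general correlation bound $3/(d^2-1)$ by $\eta_d$. Inequality \eqref{eq:gain} gives $\VO\le\VI$ whenever $zR\le d/2$ almost surely. It also gives a strict reduction whenever
\[
|\varphi(z)-\varphi(\sqrt2z)|>\sqrt{7(d+4)\eta_d}.
\]
So orthogonality can fail to help only if the values of the kernel at $z$ and $\sqrt2z$ are exponentially close. No moment of $R$ is needed. For example, the Laplace kernel $e^{-z}$ has $\E R=\infty$, and the criterion applies for $1\le z\le\gamma d/2-O(\log d)$.

The base $2/e$ is optimal. To state this precisely, let $\kappa_d$ be the supremum of $C/v$ over all radial kernels on $\R^d$ and all $z$ with $v>0$.

\begin{theorem}[The worst case]\label{th:worst}
The supremum of $\VO/\VI$ over all radial kernels and distances equals $1+(p-1)\kappa_d$, and
\[
\kappa_d\asymp d\,j_\nu'(a_{d,1})^2\asymp d^{2/3}\,(2/e)^d\,\exp\big(-\omega_1(2d)^{1/3}\big).
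\]
\end{theorem}

\begin{proof}[Sketch of proof]
For the upper bound, we move the cut between low and high frequencies from $d/2$ to $a_{d,1}-1$. For the lower bound, $zR$ takes two values: one just beyond $a_{d,1}$ and, with very small probability, the value $2\sqrt d$. See Appendix~\ref{app:worst}.
\end{proof}

For the Gaussian kernel, which is the original setting of \citet{yu}, we can locate the end of the favorable range. Let $t_*=0.6537\ldots$ be the larger root of $e^{3t-1}=4t$.

\begin{theorem}[Optimal range for the Gaussian kernel]\label{th:gauss}
Let $R^2\sim\chi^2_d$. The number $\zeta_d=\inf\{z>0:\VO\ge\VR\}$ does not depend on $p$. It satisfies $\zeta_d^2>(3-2\sqrt2)d$ for every $d\ge2$, and
\[
\zeta_d^2=t_*d+O(\sqrt d)\qquad(d\to\infty).
\]
\end{theorem}

\begin{proof}[Sketch of proof]
The covariance is expressed by a confluent hypergeometric function. We follow it by a Riccati equation up to its turning point, and by an energy estimate afterwards. See Appendix~\ref{app:gauss}.
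\end{proof}

Finally, we compare ORF with other dependent designs. An \emph{invariant coupling} is a random tuple $\Theta=(\theta_1,\dots,\theta_p)$ of unit vectors, independent of the $R_i$, whose law is unchanged when the same orthogonal matrix is applied to all of them. Let $V_\Theta$ be the resulting variance of \eqref{eq:est}.

\begin{proposition}\label{prop:opt}
Suppose $R\le1$ almost surely. If $\sqrt2z\le a_{d+4,1}$, then $\VO\le V_\Theta$ for every invariant coupling $\Theta$. If $R=1$ and $a_{d+4,1}<\sqrt2z<a_{d+4,2}$, then some invariant coupling has $V_\Theta<\VO$.
\end{proposition}

\begin{proof}[Sketch of proof]
We show that $F$ satisfies the midpoint convexity inequality at every center up to the first zero of $F''$, even if one endpoint lies beyond that zero. See Appendix~\ref{app:opt}.
\end{proof}

\citet{choromanski} proved an asymptotic optimality property of ORF as $d\to\infty$. The use of convexity to optimize the angles is borrowed from \citet{simplex}, who treat positive random features. Since $a_{d+4,1}/\sqrt2\ge a_{6,1}/\sqrt2>\pi$, the range in Proposition~\ref{prop:opt} also contains the range $z\le\pi$ that follows from \citet{lin}.

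\section{Numerical illustrations}\label{sec:num}

The table evaluates the bounds in the dimensions used in the experiments of \citet{demni}. Its entries are rounded values of the formulas, and no simulation is involved. The last two rows are upper bounds on $\VO/\VI-1$ for $p=d$.

\begin{center}
\begin{tabular}{lccccc}
\hline
$d$ & 34 & 62 & 100 & 196 & 300\\ \hline
Endpoint in \eqref{eq:DK} & 8.5 & 15.5 & 25.0 & 49.0 & 75.0\\
Endpoint $d/2$ & 17 & 31 & 50 & 98 & 150\\ \hline
General bound $3/(d+1)$ & 0.086 & 0.048 & 0.030 & 0.015 & 0.010\\
$(d-1)\eta_d$ & 7.2 & $5.2\cdot10^{-3}$ & $1.4\cdot10^{-7}$ & $1.0\cdot10^{-19}$ & $3.8\cdot10^{-33}$\\ \hline
\end{tabular}
\end{center}

The constant in $\eta_d$ is not optimized, and \eqref{eq:mult} improves on the general bound from $d=54$ on. In low dimension the loss can be visible. For $d=p=3$ and $R=1$ we have $j_\nu(z)=\sin z/z$, and at $z=2\pi$ Theorem~\ref{th:formula} gives $\VO/\VI=1+4j_\nu(2\sqrt2\pi)\approx1.23$.

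\section{Conclusion}\label{sec:con}

The initial range on which ORF has smaller variance than RFF has length asymptotic to $d/2$ for the Bessel kernel and to $\sqrt{t_*d}$ for the Gaussian kernel. For any radial kernel and any distance, the relative loss with respect to independent sampling is at most $(p-1)\kappa_d$, where $\kappa_d$ is exponentially small and now known up to absolute constants. We have not determined its leading constant.

\appendix

\section{Estimates for Bessel functions}\label{app:aux}

Write $\lambda_l=a_{d,l}^2$. The function $F$ solves
\begin{equation}\label{eq:ode}
4sF''+4nF'+F=0,
\end{equation}
and $F\le0$ on $[\lambda_1,\lambda_2]$. We use the following published facts.
\begin{enumerate}
\item[(B1)] $F(s)=\prod_l(1-s/\lambda_l)$ and $\sum_l\lambda_l^{-2}=1/(16n^2(n+1))$ \citep[pp.~498, 502]{watson}.
\item[(B2)] For $u>0$, $|J_\nu(u)|\le\min(1,0.786\,u^{-1/3})$ \citep{landau}. For $u>\nu$, $J_\nu(u)^2\le2/(\pi\sqrt{u^2-\nu^2})$ \citep[\S13.74]{watson}.
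\item[(B3)] For $\nu>0$, $a_{d,l}>\nu+\omega_l(\nu/2)^{1/3}$, and for fixed $l$ the difference is $O(\nu^{-1/3})$ \citep{qu}. In particular $a_{d,2}>\nu+3.244\,\nu^{1/3}$.
\item[(B4)] The $l$th positive zero of $J_\nu$ is concave in $\nu\ge0$ \citep{elbert}. Since it exceeds $\nu$, its difference with $\nu$ is nondecreasing. The zeros $2.40\ldots$ and $5.52\ldots$ of $J_0$ thus give $a_{d,1}>n+1$ and $a_{d,2}>n+4.5$.
\item[(B5)] $|J_\nu'(a_{d,1})|\asymp\nu^{-2/3}$ \citep[\S10.21(vii)]{nist}.
\item[(B6)] As $\nu\to\infty$, uniformly for $u/\nu$ in compact subsets of $(1,\infty)$,
\[
J_\nu(u)=\sqrt{2/\pi}\,(u^2-\nu^2)^{-1/4}\big(\cos\xi(u)+o(1)\big),
\]
where $\xi(u)=\sqrt{u^2-\nu^2}-\nu\arccos(\nu/u)-\pi/4$ \citep[\S10.19(ii)]{nist}. Note that $\xi'(u)=\sqrt{1-\nu^2/u^2}$.
\end{enumerate}

We also use the classical Sonin function $W(s)=F(s)^2+4sF'(s)^2$, and we set $\delta=|j_\nu'(a_{d,1})|=\sqrt{W(\lambda_1)}$. Since $\delta=\Gamma(\nu+1)(2/a_{d,1})^\nu|J_\nu'(a_{d,1})|$, Stirling's formula, (B3) and (B5) give
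\begin{equation}\label{eq:delta}
\delta^2\asymp d^{-1/3}(2/e)^d\exp\big(-\omega_1(2d)^{1/3}\big).
\end{equation}

\begin{lemma}\label{lem:basic}
For every $d\ge2$ the following hold.
\begin{enumerate}
\item[(a)] On $[0,\lambda_1)$, $F$ is positive, decreasing, convex and log-concave. Hence $F(s)\ge1-s/(4n)$ and $F(s)\ge F(T)^{s/T}$ for $0<s\le T<\lambda_1$.
\item[(b)] $W$ is nonincreasing and $s^{2n}W(s)$ is nondecreasing. If $0\le s\le\lambda_1$ and $u\ge s$, then $|F'(u)|\le|F'(s)|$.
\item[(c)] On $[0,n^2]$ we have $|F'|\le F/(2n)$ and $W\le2F^2$. Moreover $F(n^2)\ge e^{-\gamma n}$ and $W(n^2)\le1.9\,d^{1/3}(2/e)^d$.
\item[(d)] If $s,t\ge0$ and $s+t\le\lambda_1$, then $F(s+t)\le F(s)F(t)\exp\big(-\frac{st}{16n^2(n+1)}\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The series of $F$ gives $F'(0)=-1/(4n)$ and
\begin{equation}\label{eq:second}
F''(s)=\frac{j_{\nu+2}(\sqrt s)}{16n(n+1)}.
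\end{equation}
This is positive on $[0,\lambda_1]$ because $a_{d+4,1}>a_{d,1}$. The other properties follow from (B1).

(b) By \eqref{eq:ode}, $W'=-(8n-4)F'^2$, so $-2nW/s\le W'\le0$. By (a), $|F'|$ decreases on $[0,\lambda_1]$. For $u\ge\lambda_1$ we have $4uF'(u)^2\le W(\lambda_1)=4\lambda_1F'(\lambda_1)^2$.

(c) The function $r=-F'/F=\sum_l(\lambda_l-s)^{-1}$ increases from $1/(4n)$ to $\infty$ on $[0,\lambda_1)$. By \eqref{eq:ode},
\[
4sr^2-4nr+1=4sr'>0\qquad(0<s<\lambda_1).
\]
At the point where $r=1/(2n)$, this reads $s>n^2$. Hence $r<1/(2n)$ on $[0,n^2]$, which gives the first two claims. On $(0,n^2]$, $r$ lies to the left of the vertex $n/(2s)$ of the quadratic, and therefore below its smaller root. Thus
\[
-\log F(n^2)\le\int_0^{n^2}\frac{ds}{2(n+\sqrt{n^2-s})}=\int_0^n\frac{u\,du}{n+u}=\gamma n .
\]
The bound $\Gamma(n)\le\sqrt{2\pi}\,n^{n-1/2}e^{-n+1/(12n)}$ gives
\begin{equation}\label{eq:stirling}
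|F(n^2\tau)|\le e^{1/(12n)}\sqrt{\pi n/2}\;e^{-\gamma n}\,\tau^{-\nu/2}\,|J_\nu(n\sqrt\tau)|\qquad(\tau>0).
\end{equation}
Taking $\tau=1$ and using (B2), we get $W(n^2)\le e^{1/6}\pi(0.786)^2n^{1/3}(2/e)^d\le1.9\,d^{1/3}(2/e)^d$.

(d) We may assume $s,t>0$. By (B1),
\begin{equation}\label{eq:ratio}
\frac{F(s+t)}{F(s)F(t)}=\prod_l\Big(1-\frac{st}{(\lambda_l-s)(\lambda_l-t)}\Big),
\end{equation}
and the $l$th factor lies between $0$ and $\exp(-st/\lambda_l^2)$.
\end{proof}

Call $T\in[n^2,\lambda_1)$ \emph{admissible} if
\begin{equation}\label{eq:adm}
|F(u)|\le\frac{n+1}{n+2}\,F(T)^{\min(u/T,\,2)}\qquad\text{for all }u\ge\lambda_2 .
\end{equation}

\begin{lemma}\label{lem:adm}
The point $T_0=n^2$ is admissible for every $d\ge2$. The point $T_1=(a_{d,1}-1)^2$ is admissible for all sufficiently large $d$, and
\begin{equation}\label{eq:T1}
\delta/2\le F(T_1)\le\sqrt{W(T_1)}\le e^2\delta .
\end{equation}
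\end{lemma}

\begin{proof}
Both points lie in $[n^2,\lambda_1)$ by (B4). Put $\gamma'=\frac12\log2-\gamma=0.03972\ldots$ and $c_n=\frac1{12n}+\log\frac{n+2}{n+1}$.

\emph{The point $T_0$.} For $\tau>1$, (B2) gives $|J_\nu(n\sqrt\tau)|\le\sqrt{2/(\pi n)}\,(\tau-1)^{-1/4}$. By \eqref{eq:stirling} and $F(n^2)\ge e^{-\gamma n}$, it suffices to prove that
\[
\Lambda(\tau):=c_n-\frac{n-1}2\log\tau-\frac14\log(\tau-1)+\gamma n\big(\min(\tau,2)-1\big)\le0
\]
for $\tau\ge\lambda_2/n^2$. The function $\Lambda$ decreases on $[2,\infty)$. Recall that $2n$ is an integer.

Suppose $n\le10.5$. By (B4), $\tau\ge\tau_n:=(1+4.5/n)^2>2$. We have $\Lambda(\tau_n)<-0.04$ for $n=1$, and $\Lambda(\tau_n)<-0.5$ for $n=1.5$. For $2\le n\le10.5$,
\[
\Lambda(\tau_n)\le c_n+\log(1+4.5/n)-n\log(1+4.5/n)+\gamma n .
\]
Each of the four terms, taken with its sign, is convex in $n$. Their sum is below $-0.23$ at $n=2$ and below $-0.07$ at $n=10.5$, so it is negative in between.

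Suppose $n\ge11$. Then $c_n+\frac12\log2<0.435<11\gamma'$, so
\[
\Lambda(2)=c_n+\tfrac12\log2-\gamma'n<0.
\]
It remains to treat $\tau=1+h\ge\lambda_2/n^2$ with $h<1$. By (B3),
\[
\sqrt\tau\ge1+b_nn^{-2/3},\qquad b_n=3.244(1-1/n)^{1/3}-n^{-1/3}.
\]
Here $b_n$ increases with $n$, $b_{11}>2.69$ and $b_{16}>2.77$. Since $1+2.69\cdot16^{-2/3}>\sqrt2$, we must have $n>16$. Then $h\ge5.54\,n^{-2/3}$, which gives $nh\ge13h^{-1/2}$. Using $h\log2\le\log\tau\le\log2$, we obtain
\[
\Lambda(\tau)\le\gamma'(11-nh)+\tfrac12\log h^{-1/2}\le\big(\tfrac12-13\gamma'\big)\big(h^{-1/2}-1\big)\le0 .
\]

\emph{The point $T_1$.} Write $a=a_{d,1}$. Convexity gives
\[
F(T_1)\ge|F'(\lambda_1)|(\lambda_1-T_1)=\delta\,\frac{2a-1}{2a}\ge\frac\delta2.
\]
Lemma~\ref{lem:basic}(b) and $a-1>n$ give $\sqrt{W(T_1)}\le(a/(a-1))^{2n}\delta\le e^2\delta$. This proves \eqref{eq:T1}. Together with \eqref{eq:delta}, it shows that $2^{\nu/2}F(T_1)=e^{(\gamma'+o(1))n}$.

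Let $u\ge\lambda_2$ and $\tau=\min(u/T_1,2)$. From $|J_\nu|\le1$, (B5) and $\tau\ge2^{\tau-1}$ we get
\[
|F(u)|\le\Gamma(n)\Big(\frac2{a-1}\Big)^\nu\tau^{-\nu/2}\le\frac{e\,\delta\,\tau^{-\nu/2}}{|J_\nu'(a)|}\le Kn^{2/3}F(T_1)\,2^{-\nu(\tau-1)/2},
\]
with $K$ absolute. Hence
\[
|F(u)|/F(T_1)^\tau\le Kn^{2/3}e^{-(\gamma'+o(1))n(\tau-1)}.
\]
By (B3), $n(\tau-1)$ is at least a positive constant times $n^{1/3}$. So the right side tends to $0$ uniformly in $u$, which proves \eqref{eq:adm} for large $d$.
\end{proof}

The next lemma is the pointwise inequality behind Theorems~\ref{th:bessel}--\ref{th:worst}.

\begin{lemma}\label{lem:point}
Let $T$ be admissible. Put $\epsilon=\sqrt{W(T)}$, $\psi(s)=\min(s/(4n),1)$ and $g(s)=F(s)\psi(s)\mathbf 1_{\{s\le T\}}$. For $s,t\ge0$,
\[
H(s,t)\le
\begin{cases}
-g(s)g(t)/(n+2)&\text{if }s,t\le T,\\
5\epsilon\,g(s)&\text{if }s\le T<t,\\
2\epsilon^2&\text{if }s,t>T.
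\end{cases}
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(b), $|F|\le\epsilon$ and $|F'|\le\epsilon/(2n)$ on $[T,\infty)$.

\emph{Case $s,t\le T$.} If $s+t\le\lambda_1$, Lemma~\ref{lem:basic}(d) gives $H(s,t)\le-F(s)F(t)(1-e^{-\sigma})$ with $\sigma=\psi(s)\psi(t)/(n+1)$. The claim follows from
\[
1-e^{-\sigma}\ge\frac\sigma{1+\sigma}\ge\frac{\psi(s)\psi(t)}{n+2}.
\]
If $s+t>\lambda_1$, then
\[
F(s+t)\le\frac{n+1}{n+2}F(T)^{(s+t)/T}\le\frac{n+1}{n+2}F(s)F(t).
\]
The first inequality holds by the sign of $F$ if $s+t\le\lambda_2$, and by \eqref{eq:adm} otherwise. The second is Lemma~\ref{lem:basic}(a). Since $\psi\le1$, the claim follows again.

\emph{Case $s\le T<t$.} We have $F(s+t)\le\epsilon F(s)$. Indeed, this follows from Lemma~\ref{lem:basic}(d) if $s+t\le\lambda_1$, and it is trivial if $\lambda_1\le s+t\le\lambda_2$. Otherwise \eqref{eq:adm} gives $F(s+t)\le F(T)^{1+s/T}\le\epsilon F(s)$. Thus $H(s,t)\le2\epsilon F(s)$, which suffices if $\psi(s)\ge2/5$. If $\psi(s)<2/5$, then $F(s)\ge3/5$ and
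\[
H(s,t)=F(s+t)-F(t)+(1-F(s))F(t)\le\frac{\epsilon s}{2n}+\frac{\epsilon s}{4n}=3\epsilon\psi(s)\le5\epsilon g(s).
\]

\emph{Case $s,t>T$.} The same three ranges of $s+t$ give $F(s+t)\le\epsilon^2$. Also $|F(s)F(t)|\le\epsilon^2$.
\end{proof}

\section{Proof of Theorem~\ref{th:bessel}}\label{app:bessel}

(i) Let $T=T_0$, or let $T=T_1$ with $d$ large, and let $0<s=z^2\le T$. Lemma~\ref{lem:point} gives $C=H(s,s)<0$, so $\VO<\VI$.

For the second inequality, note that $F(s)\ge F(T)^{s/T}\ge e^{-\gamma s}$. For $T_0$ this follows from Lemma~\ref{lem:basic}(c), which even gives $F(s)\ge e^{-\gamma s/n}$. For $T_1$ it follows from $-\log F(T_1)/T_1=O(1/n)$. Now $2v=1+F(4s)-2F(s)^2$.

If $4s\le\lambda_2$, then $F(4s)\le F(s)^4$, by Lemma~\ref{lem:basic}(d) or by the sign of $F$. As in \citet{demni}, and since $2\gamma<1$, this gives
\[
2v\le(1-F(s)^2)^2<(1-e^{-s})^2 .
\]
If $4s>\lambda_2$, then $s>7$ by (B4), and \eqref{eq:adm} gives $F(4s)\le F(T)^{2s/T}\le F(s)^2$. Since $(1-2\gamma)s>\log2$,
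\[
2v\le1-e^{-2\gamma s}<1-2e^{-s}<(1-e^{-s})^2 .
\]
In both cases $\VI<\VR$.

(ii) Call a zero $z\in[\nu,3\nu]$ of $j_\nu$ \emph{bad} if $\cos\xi(\sqrt2z)\ge1/2$. For large $d$, (B6) shows that at a bad zero $j_\nu(\sqrt2z)>0$ and $j_\nu(2z)/j_\nu(\sqrt2z)=O(2^{-\nu/2})$. Then $C=j_\nu(\sqrt2z)>0$, so $\VO>\VI$. Moreover
\[
p\VO=\tfrac12+\tfrac12j_\nu(2z)+(p-1)j_\nu(\sqrt2z)>\tfrac12>p\VR .
\]
It remains to find bad zeros.

The function $\sigma(t)=\sqrt{(2t^2-1)/(t^2-1)}$ is continuous and tends to infinity as $t\downarrow1$. Fix $t\in(1,\min(2c,2))$ with $\sigma(t)\in\frac12+2\mathbb Z$. Consider the first four points after $\nu t$ at which $\cos\xi$ vanishes. They lie within $O(1)$ of $\nu t$, and their spacing tends to $\pi t/\sqrt{t^2-1}$. By (B6), $J_\nu$ changes sign within $o(1)$ of each of them, at zeros $z_1<z_2<z_3<z_4$. These satisfy
\[
\xi(\sqrt2z_{i+1})-\xi(\sqrt2z_i)\longrightarrow\sqrt2\,\frac{\pi t}{\sqrt{t^2-1}}\sqrt{1-\frac1{2t^2}}=\pi\sigma(t)\equiv\frac\pi2\pmod{2\pi}.
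\]
So one of the four phases is within $\pi/4+o(1)$ of $2\pi\mathbb Z$. For large $d$, the corresponding zero is bad and smaller than $cd$.

Finally, (B3) and Taylor's formula at $\sqrt2\nu$ give
\[
\xi(\sqrt2a_{d,1})=(1-\pi/4)\nu+\omega_1(\nu/2)^{1/3}-\pi/4+o(1).
\]
As a sequence in $d$, this has increments tending to $(1-\pi/4)/2\in(0,2\pi/3)$. It therefore visits $[-\pi/3,\pi/3]+2\pi\mathbb Z$ infinitely often. Hence $a_{d,1}$ is bad for infinitely many $d$. \qed

\section{Proof of Theorem~\ref{th:all}}\label{app:all}

Let $T$ be admissible. With the notation of Lemma~\ref{lem:point}, put
\[
m=n+2=\frac{d+4}2,\qquad A=\E g(S_1),\qquad B=\mathbb P(S_1>T),\qquad b=\epsilon B .
\]
Since $H$ is symmetric and $S_1,S_2$ are independent, that lemma gives
\begin{equation}\label{eq:quad}
C\le-\frac{A^2}m+10Ab+2b^2 .
\end{equation}

We first show that
\begin{equation}\label{eq:corr}
C\le30(d+4)\epsilon^2v .
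\end{equation}
If $30(d+4)\epsilon^2\ge1$, this follows from the Cauchy--Schwarz inequality $C\le v$. Otherwise $\epsilon^2<1/180$. The conditional variance of $\cos(w_1^\top(x-y))$ given $S_1=s$ is $\frac12(1+F(4s))-F(s)^2$. For $s>T$ it is at least $\frac12-\frac\epsilon2-\epsilon^2\ge0.45$, so $v\ge0.45B$. Maximizing the right side of \eqref{eq:quad} over $A$ gives
\[
C\le(25m+2)b^2\le13(d+4)\epsilon^2B,
\]
and \eqref{eq:corr} follows.

From now on take $T=n^2$. Then $B=\mathbb P(zR>d/2)$, and Lemma~\ref{lem:basic}(c) gives $31(d+4)\epsilon^2\le\eta_d$. Thus \eqref{eq:corr} and Theorem~\ref{th:formula} prove \eqref{eq:mult}.

For \eqref{eq:gain}, let $D=\varphi(z)-\varphi(\sqrt2z)=\E[F(S_1)-F(2S_1)]$. For $s\le n^2$, Lemma~\ref{lem:basic}(b) and (c) give the two bounds
\begin{align*}
|F(s)-F(2s)|&\le s|F'(s)|\le\frac s{2n}F(s),\\
|F(s)-F(2s)|&\le F(s)+\sqrt{W(s)}\le(1+\sqrt2)F(s).
\end{align*}
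So $|F(s)-F(2s)|\le\frac52g(s)$ there. For $s>n^2$ the same difference is at most $2\epsilon$. Hence $|D|\le\frac52A'$, where $A'=A+b$. Since $m\ge3$, \eqref{eq:quad} yields
\[
C\le-\frac{A'^2}m+11A'b\le-\frac{A'^2}{2m}+\frac{121}2mb^2\le-\frac{4D^2}{25(d+4)}+\eta_dB^2 .
\]
As $\VI-\VO=-(p-1)C/p$ and $4/25>1/7$, this proves \eqref{eq:gain}. \qed

\section{Proof of Theorem~\ref{th:worst}}\label{app:worst}

The first assertion follows from Theorem~\ref{th:formula}. By \eqref{eq:delta}, it remains to prove $\kappa_d\asymp d\delta^2$. Let $d$ be large. Applying \eqref{eq:corr} with $T=T_1$ and using \eqref{eq:T1}, we get $\kappa_d\le30e^4(d+4)\delta^2$.

For the lower bound, put $s=4d$ and $t=\lambda_1+d$. We estimate $H(s,t)$, $H(s,s)$ and $H(t,t)$. By \eqref{eq:ode}, the function $f(u)=F(\lambda_1+du)/\delta$ solves
\[
\frac{4(\lambda_1+du)}{d^2}f''+2f'+f=0,\qquad f(0)=0,\qquad f'(0)=-\frac d{2a_{d,1}} .
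\]
Since $2a_{d,1}/d\to1$, continuous dependence on the coefficients and initial data gives $f(u)\to-ue^{-u}$ uniformly on $[0,5]$. Dominated convergence in the series of $F$ gives $F(4d)\to e^{-2}$. Therefore
\[
H(s,t)/\delta=f(5)-F(4d)f(1)\longrightarrow e^{-3}-5e^{-5}>1/100 .
\]
Next, $2s\le\lambda_1$ for large $d$, so \eqref{eq:ratio} and (B1) give
\[
H(s,s)\ge-\sum_l\frac{s^2}{(\lambda_l-s)^2}\ge-\frac{4s^2}{16n^2(n+1)}\ge-\frac{32}d .
\]
Finally, $2t\ge\max(\lambda_2,2T_1)$ for large $d$. Hence $|F(2t)|\le F(T_1)^2\le e^4\delta^2$ by \eqref{eq:adm} and \eqref{eq:T1}. Also $|F(t)|\le\delta$ by Lemma~\ref{lem:basic}(b). Thus $H(t,t)\ge-(e^4+1)\delta^2$.

Take $z=1$. Let $R^2$ equal $s$ with probability $q=d\delta/6400$, and $t$ otherwise. For large $d$ we have $q\le1/2$, and so
\[
C\ge-\frac{32q^2}d+\frac{q\delta}{100}-(e^4+1)\delta^2=\Big(\frac d{1280000}-e^4-1\Big)\delta^2 .
\]
Since $0<v\le1$, the lower bound follows. \qed

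\section{Proof of Theorem~\ref{th:gauss}}\label{app:gauss}

Put $t=z^2/d$. Here $R_1^2+R_2^2\sim\chi^2_{2d}$, whose $l$th moment is $2^l(d)_l$. We integrate the series of $F$ term by term, as in the computations of \citet{yu} and \citet{simplex}, and obtain $\E F(S_1+S_2)={}_1F_1(2n;n;-nt)$. By Kummer's transformation,
\begin{equation}\label{eq:gausscov}
C=e^{-2nt}\big(e^{nt}M(t)-1\big),\qquad M(t)={}_1F_1(-n;n;nt).
\end{equation}
The difference $\VO-\VR$ has the sign of $C$, which does not depend on $p$. Kummer's equation reads
\[
tM''+n(1-t)M'+n^2M=0.
\]

\emph{Before the turning point.} Let $t_0=3-2\sqrt2$. The function $r=-M'/(nM)$ satisfies
\[
\frac tn\,r'=tr^2-(1-t)r+1,\qquad r(t)=1+\frac{2n}{n+1}t+O(t^2).
\]
On $(0,t_0]$ the quadratic has real roots $r_-\le r_+$. The smaller one,
\[
r_-(t)=\frac2{1-t+\sqrt{1-6t+t^2}}=1+2t+O(t^2),
\]
increases from $1$ to $1+\sqrt2$. Thus $1<r<r_-$ for small $t>0$. At a first contact with $1$ we would have $r'=2n>0$, and at a first contact with $r_-$ we would have $r'=0<r_-'$. Both are impossible. Hence $1<r<r_-$ on $(0,t_0)$, and $0<M(t)<e^{-nt}$ on $(0,t_0]$. By \eqref{eq:gausscov}, $\zeta_d^2>t_0d$.

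Furthermore, $r'/n=(r_--r)(r_+-r)\ge(r_--r)^2$ on $(0,t_0)$. So $\int_0^{t_0}(r_--r)^2\le\sqrt2/n$, and by Cauchy--Schwarz $\int_0^{t_0}(r_--r)=O(n^{-1/2})$. The inverse function of $r_-$ is $r\mapsto2/(r+1)-1/r$. Integrating by parts, we find
\[
\int_0^{t_0}r_-(t)\,dt=\tfrac12\big(1-t_0+\log(4t_0)\big).
\]
Consequently $U(t)=(4te^{1-t})^{n/2}M(t)$ satisfies $\log U(t_0)=O(\sqrt n)$ and $U'(t_0)/U(t_0)=O(n)$.

\emph{After the turning point.} The function $U$ solves
\[
U''+n^2QU=0,\qquad Q(t)=\frac{6t-1-t^2}{4t^2}+\frac1{2nt^2}.
\]
On $[t_0,1]$ we have $1/(2n)\le Q=O(1)$. Being quadratic in $1/t$, $Q$ has at most two intervals of monotonicity there, so $\int_{t_0}^1|Q'|/Q=O(\log n)$. The energy $\mathcal E=U'^2+n^2QU^2$ satisfies $|\mathcal E'|=n^2|Q'|U^2\le\mathcal E|Q'|/Q$. Hence $\log\mathcal E=O(\sqrt n)$ uniformly on $[t_0,1]$. It follows that, for an absolute constant $K$,
\begin{equation}\label{eq:U}
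|U|\le e^{K\sqrt n}\ \text{ on }[t_0,1],\qquad |U|\ge e^{-K\sqrt n}\ \text{ at the critical points of $U$ in }[t_0,1].
\end{equation}

Now
\[
e^{nt}M(t)=U(t)\,e^{n\ell(t)/2},\qquad \ell(t)=3t-1-\log(4t).
\]
The function $\ell$ is convex, and $\ell(t_0)<0<\ell(1)$. So for some $c>0$ we have $\ell(t)\le-c(t_*-t)$ on $[t_0,t_*]$ and $\ell(t)\ge c(t-t_*)$ on $[t_*,1]$. Fix $L>2K/c$. By \eqref{eq:gausscov} and \eqref{eq:U}, $C<0$ for $t_0\le t\le t_*-L/\sqrt n$.

On $[t_*,1]$, $Q$ is bounded below by a positive absolute constant. By Sturm's comparison theorem, every subinterval of length $K'/n$ contains a zero of $U$, with $K'$ absolute. These zeros are simple. For large $n$, the interval $[t_*+L/\sqrt n,\,t_*+2L/\sqrt n]$ therefore contains a positive local maximum of $U$. At that point \eqref{eq:U} gives $C>0$. Hence $\zeta_d^2/d=t_*+O(d^{-1/2})$. \qed

\section{Proof of Proposition~\ref{prop:opt}}\label{app:opt}

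Let $G(s)=j_{\nu+2}(\sqrt s)$ and $\mu=a_{d+4,1}^2$. Lemma~\ref{lem:basic} in dimension $d+4$ shows that
\[
G(s)\ge|G'(\mu)|(\mu-s)\qquad\text{for all }s\ge0 .
\]
Indeed, this is convexity for $s\le\mu$, and it follows from $|G'|\le|G'(\mu)|$ on $[\mu,\infty)$ for $s\ge\mu$. Thus $G(u+h)+G(u-h)\ge0$ whenever $|h|\le u\le\mu$. By \eqref{eq:second}, the even function $h\mapsto F(u+h)+F(u-h)$ is convex on $[-u,u]$, so
\begin{equation}\label{eq:mid}
F(u+h)+F(u-h)\ge2F(u)\qquad(|h|\le u\le\mu).
\end{equation}

For an invariant coupling and $i\ne l$, the right side of \eqref{eq:pair} equals $\frac12\E[F(u+h)+F(u-h)]$, where
\[
u=S_i+S_l\le2z^2,\qquad h=2\sqrt{S_iS_l}\,\theta_i^\top\theta_l,\qquad |h|\le u.
\]
If $2z^2\le\mu$, \eqref{eq:mid} shows that this is at least $\E F(S_i+S_l)$, its value under ORF. The marginal law of each $w_i$ does not depend on the coupling. Hence $\VO\le V_\Theta$.

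Now let $R=1$ and $a_{d+4,1}<\sqrt2z<a_{d+4,2}$, so that $F''(2z^2)<0$. In a Haar frame, replace $\theta_2$ by $\theta_2\cos\alpha+\theta_1\sin\alpha$. The result is an invariant coupling in which only the pair $\{1,2\}$ is not orthogonal. The mixed moment of that pair is $\frac12[F(2z^2+h)+F(2z^2-h)]$ with $h=2z^2\sin\alpha$. For small $\alpha>0$ this is less than $F(2z^2)$, and so $V_\Theta<\VO$. \qed

\end{document}
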